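\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bits}{bits}
\DeclareMathOperator{\Ham}{Ham}
\newcommand{\eps}{\epsilon}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Near-optimal Coresets for Every Symmetric Clustering Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metric $k$-clustering, $k\ge2$, where the cost is an \emph{arbitrary} symmetric monotone function of the point-to-center distances, subject only to a growth condition. This class contains clustering with outliers, quantile objectives, the standard M-estimators, all symmetric norms, and their combinations. Our main result is a one-pass coreset construction that does not know the objective and is near-optimal for every one of them. Given a budget $B$, it stores $\tilde O(k+B)$ points, and its output is an $\eps$-coreset simultaneously for all objectives that admit \emph{any} $B$-bit summary with error $\eps^3/\mathrm{polylog}$. Thus, up to factors polylogarithmic and polynomial in $1/\eps$, in size and in accuracy, arbitrary data structures are no more powerful than coresets, and knowing the objective does not help. The proof characterizes the optimal size by an explicit modulus of the objective. As applications, we obtain near-tight bounds for down-weighted outliers and for two-sided trimming, and we show that a slack of $\beta m$ in the number $m$ of outliers reduces the coreset size to $\tilde\Theta(k+\min\{m,k/\beta\})$.
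\end{abstract}

\section{Introduction}

We determine which center-based clustering objectives admit small coresets, and we give a single construction that is near-optimal for all of them. In center-based clustering, a set $C$ of $k$ centers is judged by the $n$ distances from the data points to $C$. The vanilla objectives add up these distances or their squares, so a few remote points can dominate the cost.

\paragraph{Robust Clustering}
The remedy best studied in algorithms is to discard the $m$ largest distances~\cite{CKMN01}. Robust statistics offers many others~\cite{HR09,RL87}. One may down-weight the outliers, trim at both ends, take a quantile, apply a Huber or Tukey loss, or combine several of these. Which choice suits a dataset is often known only after the data has been summarized.

\paragraph{Symmetric Objectives}
We treat all these choices at once. An \emph{objective} is a function $F:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ that is invariant under permutations of the coordinates and satisfies
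\begin{equation}\label{eq:obj}
 v'\le\lambda v\quad\Longrightarrow\quad F(v')\le\lambda F(v)\qquad\text{for all }\lambda\ge1 .
\end{equation}
The cost of $C$ on a dataset $X$ is $\cost_F(X,C):=F\big((\dist(x,C))_{x\in X}\big)$. Condition~\eqref{eq:obj} says that $F$ is monotone and grows at most linearly. Costs that grow like $\lambda^z$, such as $k$-means with outliers, are covered by taking the $z$-th root. We assume neither convexity nor additivity, and the class is closed under sums, minima and maxima.

\paragraph{Coresets}
An $\eps$-coreset is a weighted subset whose cost is within a factor $1\pm\eps$ of the true cost for every $C$~\cite{HM04}. For $m$ outliers, Huang, Jiang, Lou and Wu~\cite{HJLW23} replaced the exponential bound of~\cite{FS12} by $O(m)+\poly(k/\eps)$ and proved that $\Omega(m)$ points are needed. Later work sharpened the second term~\cite{HLLW25,JL25,HJLW25}, and the Euclidean bound is now tight up to logarithms~\cite{HLW26}. Separate constructions exist for M-estimators~\cite{FS12,BFL16} and for ordered weighted clustering in low dimension~\cite{BJKW19}. Each of these analyses uses the particular form of its objective, and the answer does depend on that form: the mean distance has tiny coresets, whereas the median distance needs $\tilde\Omega(n)$ points in general metrics. This raises two questions. How small can a coreset for a given objective be? And must the construction be redesigned for each objective?

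\subsection{Our contributions}

We work in a finite metric space $V$ whose nonzero distances lie in $[1,\Delta]$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors $\poly(\log(n\Delta|V|),1/\eps)$. Our benchmark is a \emph{sketch}: any encoding of the dataset from which the costs of all center sets can be approximated. A sketch may be tailored to $F$ and to $V$, and may use unlimited time. Let $\bits_F(k,\eps)$ be the optimal sketch length for error $\eps$, in the worst case over metrics with $O(n)$ points (Definition~\ref{def:sketch}).

\begin{theorem}[See Theorems~\ref{thm:main} and~\ref{thm:lb}]\label{thm:intro}
There is a one-pass algorithm that, given $X$, $k\ge2$, $\eps\in(0,1)$ and a budget $B$, stores $\tilde O(k+B)$ points and returns a weighted subset $S$ of them. With probability at least $1-1/n$, the set $S$ is an $\eps$-coreset of $X$ simultaneously for every objective $F$ with $\bits_F(k,\eps_0)\le B$, where $\eps_0=\Theta(\eps^3/\log^5(n\Delta))$.
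\end{theorem}

The algorithm uses only distances between data points, and its time per point is polynomial in its space. Earlier simultaneous coresets serve a prescribed family, such as powers of the distance~\cite{BLL18} or nonincreasing rank weights in low dimension~\cite{BJKW19}. Theorem~\ref{thm:intro} serves every objective that can be summarized within the budget at all.

The proof goes through an explicit quantity, the \emph{modulus} $\mu_F(k,\eps)$ of Definition~\ref{def:move}. It involves no metric. It depends only on how $F$ reacts when a block of equal coordinates is raised.

\begin{theorem}[Informal; see Theorems~\ref{thm:main} and~\ref{thm:lb}]\label{thm:char}
For every objective $F$ and every $k\ge2$, $\eps$-coresets of size $\tilde O(k+\mu_F(k,\eps_0))$ exist, and sketches with error $c\eps$ need $c\,\mu_F(k,\eps)-k$ bits, where $c>0$ is an absolute constant.
\end{theorem}

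The definition gives $\mu_F(k,\eps)\le k^2\mu_F(2,\eps)$. Hence an objective that has $B$-bit sketches for \emph{two} centers, with error $\eps_0$, has $\eps$-coresets of size $\tilde O(k^2B)$ for \emph{every} $k$.

\paragraph{Applications}
Section~\ref{sec:app} evaluates the modulus for several robust objectives and obtains the following sizes, all tight in the sense of $\tilde\Theta$. Ranks are counted from the furthest point.
\begin{center}
\begin{tabular}{ll}
\toprule
objective & coreset size\\
\midrule
discard $m$ outliers (known) & $k+m$\\
give the $m$ outliers weight $\alpha$ & $k+\min\{m,k/\alpha\}$\\
keep only ranks $m+1,\dots,m+r$ & $k+m+\min\{n,\ kn\min\{m+r,n-m\}/r^2\}$\\
discard $m$ outliers, with slack $\beta m$ & $k+\min\{m,k/\beta\}$\\
\bottomrule
\end{tabular}
\end{center}
The second row shows that the $\Omega(m)$ barrier of~\cite{HJLW23} disappears once the outliers keep any constant weight. The last row interpolates between exact coresets and the bi-criteria coresets of~\cite{FL11,HJLW18}, whose bounds grow at least quadratically in $1/\beta$.

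\paragraph{Limitations}
Theorem~\ref{thm:intro} compares error $\eps$ with the smaller error $\eps_0$. This gap is absorbed by $\tilde O$ when the modulus is polynomial in $1/\eps$, as in all our applications, but not for every $F$. The hidden factors are large, and for the first row the specialized bounds cited above are sharper. Optimality is in the worst case over general metrics, so special metrics may allow less. Finally, one center behaves differently~\cite{FHY25}, and we do not characterize that case.

\subsection{Technical Overview}

Since nothing is known about $F$, we cannot charge errors to an approximate solution. We instead show that, for every $C$, the distances on the coreset arise from the distances on the data by rounding and by a few \emph{moves}. A move changes $\delta$ entries from one value $a$ to another value $b$. Each of our moves is one that no short sketch can detect. An objective that has a short sketch must therefore be insensitive to it.

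The difficulty is that constant factors in distances cannot be lost. An objective may react to a move with $b=4a$ and ignore every move with $b\le3a$. So the errors of the algorithm must obey exactly the constraints that the triangle inequality imposes on hard instances.

Our algorithm repeatedly pairs up points and keeps one point of each pair with doubled weight. Halving along matchings is classical~\cite{MWW93}, and buffers of this kind are used in quantile sketches~\cite{KLL16,CKLTV21}. We need the properties of two different matchings.

\paragraph{Handling Small Balls}
Robust objectives are sensitive to the number of points very close to a center. We therefore match closest pairs first. Then, for every center and every $r$, at most one pair leads from within distance $r$ to beyond distance $3r$.

\paragraph{Handling Dense Regions}
A move is hard to detect only if many other points could have made it. So we also want to shift weight only between points with many common neighbors, a property that closest pairs may lack. We find short cycles that alternate between closest pairs and pairs with many common neighbors, and we flip one coin per cycle. Short cycles were used similarly for degree-preserving graph sparsification~\cite{CGP18}. The key observation is that, after sorting a cycle by distance to $C$, each unit of weight travels within an interval spanned by a pair of the first kind \emph{and} within an interval spanned by a pair of the second kind (Lemma~\ref{lem:compact}).

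\paragraph{Lower Bound}
We embed any given move into a metric space. The building block is a gap-Hamming gadget, in the spirit of~\cite{IW03}. As in the coreset lower bounds of~\cite{HLW24,HLW26}, spare centers serve all copies of the instance except the one under test.

\subsection{Other Related Work}

\paragraph{Coresets for Clustering}
Nearly tight bounds for vanilla clustering appear in~\cite{CLSS22,HLW24}. That line of work fixes the objective and varies the metric, whereas we vary the objective. Capacitated and fair clustering~\cite{HLLW25} are outside our scope, since their cost is not a function of the distances to the nearest centers.

\paragraph{Characterizations in Streaming}
Our theorems are modeled on the zero-one law for frequency sums~\cite{BO10} and on the characterization of streamable symmetric norms~\cite{BBCKY17}. Those results concern a single frequency vector. Here one summary must serve all the distance vectors induced by center sets, and the proofs are different.

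\section{Preliminaries}

\paragraph{Datasets and Profiles}
Throughout, $2\le k\le n$, $|V|\ge2$, $\Delta\ge3$ and $\eps\in(0,1)$. A \emph{dataset} is a multiset of $n$ points of $V$. A \emph{center set} is a nonempty $C\subseteq V$ with $|C|\le k$. A \emph{profile} is a multiset of $n$ numbers from $\{0\}\cup[1,\Delta]$, called its entries. The profile of $(X,C)$ consists of the distances $\dist(x,C)$ for $x\in X$. Profiles are compared entrywise after sorting. A \emph{weighted set} has positive integer weights summing to $n$. We view it as a dataset, and its \emph{size} is its number of distinct points.

\begin{definition}[Coreset]
A weighted subset $S$ of $X$ is an $\eps$-coreset for $F$ if $\cost_F(S,C)\in(1\pm\eps)\cost_F(X,C)$ for all center sets $C$.
\end{definition}

\begin{definition}[Sketch]\label{def:sketch}
A $B$-bit $\eps$-sketch for $F$ on $V$ consists of an encoder and a decoder, possibly with shared randomness. For every dataset $X$, with probability at least $2/3$, the decoder recovers from the $B$-bit encoding of $X$ a value in $(1\pm\eps)\cost_F(X,C)$ for all center sets $C$ at once. Let $\bits_F(k,\eps)$ be the least $B$ such that a sketch exists on every $V$ with at most $c_0n$ points, where $c_0$ is a sufficiently large absolute constant.
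\end{definition}

On such spaces, coresets of size $s$ give sketches of $O(s\log n)$ bits.

\begin{definition}[Moves, hardness and modulus]\label{def:move}
A \emph{move} turns a profile $v$ into a profile $v'$ by raising $\delta\ge1$ entries from a value $a$ to a value $b>a$. A \emph{context} for the move consists of values $t,t'$ and integers $q\ge0$, $s\ge q+\delta$, $s'\ge1$ such that:
\begin{itemize}
\item[(C1)] among the $n-\delta$ unmoved entries, at least $q$ equal $a$, at least $q$ equal $b$, at least $s$ equal $t$, and at least $s'$ equal $t'$ (an entry may count several times);
\item[(C2)] $\max\{b,t\}-\min\{a,t\}\le2\min\{t,t'\}$;
\item[(C3)] $q=0$ or $b\le3a$.
\end{itemize}
The \emph{hardness} of the move is the maximum, over its contexts, of
\[
 \min\Big\{P,\ \frac{kP(q+\delta)}{\delta^2}\Big\},\qquad\text{where }P:=\min\{s',ks\}.
\]
The \emph{modulus} $\mu_F(k,\eps)$ is the maximum hardness of a move with $F(v')>(1+\eps)F(v)$. An empty maximum is $0$.
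\end{definition}

Intuitively, $P$ counts the points among which the move can be hidden, and the $q$ entries at $a$ and at $b$ let it pass for a random fluctuation. Conditions (C2) and (C3) are triangle inequalities. Checking the three possible positions of $t$ gives the following.

\begin{fact}\label{fact:c2}
If $t'=t$, $b-a\le2t$ and $b\le3t$, then (C2) holds.
\end{fact}

\section{Coresets for Symmetric Objectives}

We state the upper bound, describe its basic step in Section~\ref{sec:step}, and prove it in Section~\ref{sec:proof} from two lemmas. For a target $\mu\ge0$ we use the parameters
\begin{gather*}
H=\lceil16\ln n\rceil,\qquad p=\lceil10H/\eps\rceil,\qquad \theta=3^{1/p},\qquad J=\lceil p\log_3\Delta\rceil+2,\qquad \eps'=\frac{\eps}{4HJ^2},\\
\gamma=2\lceil\log_2k\rceil,\qquad \Lambda=k\ln|V|+\ln(2nHJ^2),\qquad
\ell=\gamma\Big\lceil\frac{2\Lambda(k+\mu)}{k^2}\Big\rceil,\qquad L=J^3\ell,\qquad K=64kL .
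\end{gather*}
Then $K=\tilde O(k+\mu)$ and $\eps'=\Theta(\eps^3/(\log^3n\log^2\Delta))$. Since $2\Lambda\ge k$, we also have
\begin{equation}\label{eq:ell}
 \ell\ge\gamma\qquad\text{and}\qquad \frac{k\ell}{\gamma}\ge\frac{k^2\ell}{2\gamma\Lambda}>\mu .
\end{equation}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} makes one pass over $X$, stores $O(K\log^2n)=\tilde O(k+\mu)$ points, and runs in expected time $n\cdot\poly(K)$. With probability at least $1-1/n$, its output is an $\eps$-coreset of $X$ for every objective $F$ with $\mu_F(k,\eps')\le\mu$.
\end{theorem}

\begin{remark}
For $V\subset\mathbb R^d$ the size can be made independent of $d$ and $|V|$. By~\cite{NN19} there is a map from $\mathbb R^d$ to $\mathbb R^{O(\eps^{-2}\log n)}$ that preserves, within a factor $1+\eps$, every distance with one end in $X$. Round the image of $V$ to an $\eps/4$-net of a ball of radius $2\Delta$, and clip the distances between distinct net points to $[1,\Delta]$. This is a metric with $\exp(O(\eps^{-2}\log n\log(\Delta/\eps)))$ points. By~\eqref{eq:obj} all costs change by a factor $1\pm O(\eps)$, so we may apply Theorem~\ref{thm:main} there.
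\end{remark}

\subsection{The Compaction Step}\label{sec:step}

An \emph{item} is a data point with a weight, and different items may share a location. Let $Y$ be a set of $K$ items of equal weight. For $x,y\in Y$, let $N(x,y)$ consist of the $4L$ items $w\in Y$ with the smallest $\diam\{x,y,w\}$, and let $D(x,y)$ be the largest of these $4L$ diameters. Given a matching, a \emph{cycle} is a sequence of distinct matched pairs $(x_1,y_1),\dots,(x_j,y_j)$, each in either orientation, with $1\le j\le\gamma$. Its \emph{width} is $\max_iD(y_i,x_{i+1})$, where $x_{j+1}:=x_1$. In particular, a single pair is a cycle.

\begin{algorithm}[ht]
\caption{Compaction}\label{alg:compact}
\begin{algorithmic}[1]
\Require a set $Y$ of $K$ items, each of weight $g$
\State choose $W\subset Y$ with $|W|=K/2$ and $|N(x,y)\cap W|\ge L$ for all $x,y\in Y$
\State match $Y\setminus W$ greedily, by repeatedly pairing the two closest unmatched items
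\State while fewer than $K/16$ pairs are used, select a minimum-width cycle of unused pairs and mark its pairs as used
\State for each selected cycle, flip a fair coin: either delete all $x_i$ and give all $y_i$ weight $2g$, or vice versa
\State return the surviving items
\end{algorithmic}
\end{algorithm}

In Line 1, a random half of $Y$ fails with probability at most $K^2e^{-L/2}\le1/2$, by Hoeffding's inequality for sampling without replacement. Here we use $K\le n$ and $L\ge160\ln n$. We resample until the condition holds.

Line 3 takes polynomial time. To test whether an unused pair $e$ lies on a cycle of width at most $\omega$, give cost $0$ to the other unused pairs, and add an edge of cost $1$ between any two items of unused pairs with $D\le\omega$. By taking the symmetric difference with the unused pairs, such a cycle exists exactly when this graph has a perfect matching of cost at most $\gamma$.

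\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Coreset Construction Algorithm}
Algorithm~\ref{alg:main} passes items through successive \emph{stages}, each with one buffer per weight.

\begin{algorithm}[ht]
\caption{Coreset Construction for Symmetric Objectives}\label{alg:main}
\begin{algorithmic}[1]
\Require the points of $X$ in any order, and the buffer size $K$
\State keep a buffer $Y_{h,g}$ for every stage $h\ge0$ and every weight $g\in\{1,2,4,\dots\}$
\State put each arriving point into $Y_{0,1}$
\State whenever $Y_{h,g}$ holds $K$ items, empty it, run Algorithm~\ref{alg:compact} on these items, and insert the survivors one by one into $Y_{h+1,g}$ or $Y_{h+1,2g}$, according to their weight
\State return the set $S$ of all items left in the buffers
\end{algorithmic}
\end{algorithm}

A compaction preserves the total weight and deletes at least $1/16$ of its items. So at most $n(15/16)^h$ items enter stage $h$. Hence there are at most $16n/K$ compactions, none of them at stage $H$ or later, and only $O(\log^2n)$ buffers are used. This proves the bounds on space and time.

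\paragraph{Error Analysis}
Let $X_h$ consist of the items that ever enter stage $h$, together with the items finally left in earlier stages. Then $X_0=X$ and $X_H=S$. The set $X_{h+1}$ arises from $X_h$ by the compactions of stage $h$. These act on disjoint sets of items, and their inputs are determined by the earlier stages.

The first lemma describes a single compaction.

\begin{lemma}[Geometry of a compaction]\label{lem:compact}
Fix the outcome of Lines 1--3 of Algorithm~\ref{alg:compact}, and let $2\rho$ be the width of the last selected cycle. Fix a center set $C$ and let $f(x):=\dist(x,C)$. On each selected cycle there is a perfect matching between $\{x_i\}$ and $\{y_i\}$, whose edges we call \emph{links}, with the following properties. Here $a_e\le b_e$ are the values of $f$ at the ends of a link $e$.
\begin{itemize}
\item[(L1)] At least $kL$ items of unused pairs have $f\ge\rho$.
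\item[(L2)] For each link $e$, at least $L$ items $w\in W$ satisfy $\max\{b_e,f(w)\}-\min\{a_e,f(w)\}\le2\rho$. In particular $b_e-a_e\le2\rho$.
\item[(L3)] For each $r\ge0$, at most $k\gamma$ links have $a_e\le r$ and $b_e>3r$.
\end{itemize}
\end{lemma}

The second lemma describes a whole stage. Write $v\approx u$ if $v\le\theta u$ and $u\le\theta v$.

\begin{lemma}[A stage consists of hard moves]\label{lem:stage}
With probability at least $1-1/n$, the following holds for all $h<H$ and all center sets $C$. Let $v$ and $v'$ be the profiles of $(X_h,C)$ and $(X_{h+1},C)$. There are profiles $u_0,\dots,u_T$ with $T\le J^2$, $u_0\approx v$ and $u_T\approx v'$, such that consecutive profiles differ by a move, in one direction or the other, of hardness greater than $\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:stage}, which does not involve any objective. Let $\mu_F(k,\eps')\le\mu$. By~\eqref{eq:obj}, each relation $\approx$ changes $F$ by a factor of at most $\theta$. By monotonicity and the definition of $\mu_F$, each move changes $F$ by a factor of at most $1+\eps'$. So $\cost_F(X,C)$ and $\cost_F(S,C)$ are within a factor
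\begin{equation}\label{eq:total}
 \theta^{2H}(1+\eps')^{HJ^2}\le\exp\Big(\frac{2H\ln3}{p}+\frac\eps4\Big)\le e^{\eps/2}\le1+\eps
\end{equation}
of each other.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compact}: Geometry of a Compaction}

\paragraph{Proof of (L1)}
The widths of the selected cycles are nondecreasing. So all of them are at most $2\rho$, and the unused pairs contain no cycle of width less than $2\rho$. The number of unused pairs is at least $K/4-K/16-\gamma\ge8kL$.

Assign each item of $Y$ with $f<\rho$ to a nearest center. This forms at most $k$ cells, each of diameter less than $2\rho$. Call a cell \emph{big} if it has at least $4L$ items. Any two items of a big cell have $D<2\rho$, and the other cells contain fewer than $4kL$ items in total.

Suppose (L1) fails. Then more than $3kL>2k$ unused pairs have both ends in big cells. View these pairs as the edges of a multigraph on the big cells. Repeatedly deleting vertices of degree at most $2$ removes at most $2k$ edges, so a nonempty multigraph of minimum degree at least $3$ remains. It has a cycle of length at most $\gamma$, counting loops and parallel edges: otherwise a breadth-first search would find at least $3\cdot2^{\gamma/2-1}>k$ vertices at depth $\gamma/2$. Consecutive pairs of this cycle meet in a big cell, so its width is less than $2\rho$. This is a contradiction.

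\paragraph{Definition of the Links}
On each selected cycle, sort the $x_i$ by $f$, sort the $y_i$ by $f$, and link items of equal rank. The links have the following \emph{nesting property}: for every link $e$ and every bijection between $\{x_i\}$ and $\{y_i\}$, some pair of the bijection has one end with $f\le a_e$ and the other end with $f\ge b_e$.

To see this, let $e$ have rank $j$, and assume by symmetry that $a_e$ is attained at its $x$-end. One of the $j$ lowest $x$-items is paired with a $y$-item that is not among the $j-1$ lowest. This pair is as required.

\paragraph{Proof of (L2)}
Apply the nesting property to the bijection $y_i\leftrightarrow x_{i+1}$. We get items $x,y$ with $D(x,y)\le2\rho$ whose $f$-values enclose $[a_e,b_e]$. Each of the at least $L$ items $w\in N(x,y)\cap W$ has $\diam\{x,y,w\}\le2\rho$. The claim follows because $f$ is $1$-Lipschitz.

\paragraph{Proof of (L3)}
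Call a greedy pair $\{x,y\}$ \emph{long} if $f(x)\le r$ and $f(y)>3r$. Then $\dist(x,y)>2r$. If two long pairs had their lower ends $x,x'$ within distance $r$ of the same center, then $\dist(x,x')\le2r$. The greedy rule would have preferred $\{x,x'\}$ to whichever of the two pairs it chose first. So there are at most $k$ long pairs.

By the nesting property for the bijection $x_i\leftrightarrow y_i$, each link counted in (L3) lies on a cycle that contains a long pair. There are at most $k$ such cycles, each with at most $\gamma$ links. \qed

\subsection{Proof of Lemma~\ref{lem:stage}: Error Analysis of a Stage}

Fix $h$ and $C$. Condition on the earlier stages and on Lines 1--3 of all compactions of stage $h$. This fixes the links. The effect of Line 4 is to carry weight $g_e$ along every link $e$, where $g_e$ is the item weight of its compaction. The direction is decided by the coin of the link's cycle.

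\paragraph{Levels and Classes}
The \emph{level} of a number $x\in[1,\Delta]$ is $\lceil\log_\theta x\rceil$, and $0$ has level $-\infty$. There are at most $J$ levels. Two profiles with the same number of entries on each level are related by $\approx$.

For levels $i<j$, the \emph{class} $E=E_{ij}$ consists of the links of this stage with $a_e$ on level $i$ and $b_e$ on level $j$. There are at most $J^2$ classes, and a link in no class does not affect the level counts. For a nonempty class let $G:=\sum_{e\in E}g_e$ and $g:=\max_{e\in E}g_e$. Let $\phi$ be the weight that its links carry upward minus the weight that they carry downward, and let $\delta:=|\phi|\le G$.

We have $\phi=\sum_Z\sigma_Zc_Z$, where $Z$ ranges over cycles and the $\sigma_Z$ are independent signs. Moreover $|c_Z|\le\gamma g$ and $\sum_Z|c_Z|\le G$, so $\sum_Zc_Z^2\le\gamma gG$. By Hoeffding's inequality,
\begin{equation}\label{eq:noise}
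 \delta^2\le2\Lambda\gamma gG
\end{equation}
fails with probability at most $2e^{-\Lambda}$. We take a union bound over $H$ stages, at most $|V|^k$ center sets and at most $J^2$ classes. With probability at least $1-1/n$, inequality~\eqref{eq:noise} holds for all of them. The rest of the proof is deterministic.

\paragraph{Ownership}
An item of weight $g$ contributes $g$ entries to $v$. We let each class own three kinds of items.
\begin{itemize}
\item It owns the ends of its links.
\item In every compaction it owns $kL/J^2=kJ\ell$ of the items from (L1), which we call its \emph{far items}.
\item For one of its links it may claim $L/J^2=J\ell$ of the items from (L2).
\end{itemize}
The three kinds lie in used pairs, in unused pairs and in $W$, respectively. Since there are at most $J^2$ classes, the choices can be made so that no item has two owners.

For each class with $\delta>0$ we now choose values $a$ on level $i$ and $b$ on level $j$. We \emph{reset} its $G$ lower link entries to $a$ and its $G$ upper link entries to $b$. We also reset some of its other entries, always within their level. The class then raises $\delta$ of its entries from $a$ to $b$ if $\phi>0$, and lowers $\delta$ of them from $b$ to $a$ if $\phi<0$. In both cases, its unmoved link entries comprise $G-\delta$ at the value that loses weight and $G$ at the value that receives weight. It remains to find a context of hardness greater than $\mu$ among the entries that the class owns.

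\paragraph{Case 1: $j-i>p$}
Let $r=\theta^i$, with $r=0$ if $i=-\infty$. Every link in $E$ has $a_e\le r$ and $b_e>\theta^{j-1}\ge3r$. Consider the compactions that have a link in $E$, and let $\Sigma\ge1$ be the sum of their item weights, with one term per compaction. By (L3), $\delta\le G\le k\gamma\Sigma$.

Let $(a,b)=(a_e,b_e)$ for the link $e\in E$ that minimizes $b_e-a_e$. By (L2), each of these compactions has $\rho\ge(b-a)/2$. So the far items supply $kJ\ell\Sigma$ entries of value at least $(b-a)/2\ge b/3$. At least $k\ell\Sigma$ of them lie on one level. Reset those to the value $t$ of one of them, and put
\[
 t'=t,\qquad s=s'=k\ell\Sigma,\qquad q=0 .
\]
Then $s\ge\delta$ because $\ell\ge\gamma$, and (C2) holds by Fact~\ref{fact:c2}. By~\eqref{eq:ell}, the hardness is at least $\min\{s,ks/\delta\}\ge k\ell/\gamma>\mu$.

\paragraph{Case 2: $j-i\le p$}
Take a link $e\in E$ of maximum weight $g$, and let $\rho$ belong to its compaction. Put $b=b_e$ and $a=\max\{a_e,b/3\}$. Since $\lceil\log_\theta(b/3)\rceil=j-p\le i$, the value $a$ is on level $i$. We have
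\begin{equation}\label{eq:ab}
 b\le3a\qquad\text{and}\qquad b-a\le2\rho .
\end{equation}
Put $q=G-\delta$, which (C3) allows. In this compaction, at least $k\ell$ far items of the class lie on one level. Resetting them gives $s'=k\ell g$ entries with a common value $t'\ge\rho$. We choose $t$ and $s$ as follows.
\begin{itemize}
\item If $b\le3\rho$, put $t=t'$ and $s=s'$. Then (C2) holds by~\eqref{eq:ab} and Fact~\ref{fact:c2}.
\item If $b>3\rho$, claim $J\ell$ items from (L2) for $e$. At least $\ell$ of them lie on one level. Reset those to the value $t$ of one of them, and put $s=\ell g$. Then $\max\{b,t\}-\min\{a,t\}\le2\rho$ and $t\ge b-2\rho>\rho$, so (C2) holds.
\end{itemize}
If this gives $s<G$, replace $t$ by whichever of $a,b$ receives weight, and put $s=G$. Then (C2) still holds, since $b-a\le2\min\{a,t'\}$ by~\eqref{eq:ab}.

Now $s\ge G=q+\delta$ and $s\ge\ell g$, so we have a context with $P=k\ell g$. By~\eqref{eq:noise} and~\eqref{eq:ell}, the hardness is at least
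\[
 \min\Big\{k\ell g,\ \frac{k^2\ell gG}{\delta^2}\Big\}\ge\min\Big\{k\ell,\ \frac{k^2\ell}{2\gamma\Lambda}\Big\}>\mu .
\]

\paragraph{Conclusion}
Let $u_0$ be $v$ after all resets, so that $u_0\approx v$. Perform the changes of the classes one after another. No change touches an entry owned by another class, so every context is present when it is needed. The final profile has the same level counts as $v'$, and hence $u_T\approx v'$. \qed

\section{Lower Bounds}

We show that detecting a move takes as many bits as its hardness.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ such that every objective $F$ satisfies
\[
 k+\bits_F(k,c\eps)\ge c\,\mu_F(k,\eps).
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by running Algorithm~\ref{alg:main} with $\mu=(k+B)/c$ and choosing $\eps_0\le c\eps'$. For the proof we need a small set of gap-Hamming queries. We write $\Ham$ for the Hamming distance.

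\begin{lemma}\label{lem:gap}
There is a constant $h_0$ such that for every $h\ge h_0$ some set $Q\subseteq\{0,1\}^h$ of size $O(h)$ has the following property. Whenever $\Ham(x,x')\ge h/4$, some $y\in Q$ satisfies $\Ham(x,y)\le h/2$ and $\Ham(x',y)\ge(h+\sqrt h)/2$.
\end{lemma}

\begin{proof}
Use $\pm1$ notation and let $y$ be uniform. Then $\langle x,y\rangle=U+U'$ and $\langle x',y\rangle=U-U'$, where $U$ and $U'$ are independent sums of at most $h$ and at least $h/4$ random signs. By Chebyshev's inequality and the central limit theorem, $|U|\le2\sqrt h$ and $U'\ge3\sqrt h$ hold with probability $\Omega(1)$. In that case $\langle x,y\rangle\ge0$ and $\langle x',y\rangle\le-\sqrt h$, as required. A union bound over the at most $4^h$ ordered pairs shows that $O(h)$ random vectors suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume $\mu_F(k,\eps)>0$. Fix a move from $v$ to $v'$ and a context that attain the modulus. If $s<192$, then $P=O(k)$ and we are done, so let $s\ge192$. Put $\kappa_0=1+\lfloor(k-2)/128\rfloor=\Theta(k)$.

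\medskip\noindent\textbf{Parameters.}
We choose positive integers $\kappa,g,h$, thresholds $\tau_0<\tau_1$, profiles $v^-,v^+$, and a set of $A:=\kappa gh$ \emph{active} entries of $v^-$, with the following properties.
\begin{itemize}
\item[(P1)] $\kappa\le\kappa_0$, $A\le s/192$, and $g=O\big(1+\delta^2/(k(q+\delta))\big)$.
\item[(P2)] $F(v^+)>(1+\eps)^{1/768}F(v^-)$.
\item[(P3)] Replace the active entries of $v^-$ by any $A$ values from $\{a,b\}$. If at most $\kappa g\tau_0$ of them equal $b$, the result is at most $v^-$. If at least $\kappa g\tau_1$ of them equal $b$, it is at least $v^+$.
\end{itemize}
Let $c_1$ be a sufficiently large constant.

\emph{Sparse case: $q<c_1\delta$.} Put $h=1$, $\tau_0=0$, $\tau_1=1$, $Q=\{0\}$, and
\[
 \omega=\min\{\delta,\lfloor s/192\rfloor\},\qquad\kappa=\min\{\kappa_0,\omega\},\qquad g=\lfloor\omega/\kappa\rfloor .
\]
Then $g\le1+\delta/\kappa_0$, so (P1) holds. Since $s\ge\delta$, we have $\delta/768\le A\le\delta$. Let $v_j$ be the profile after raising $j$ of the $\delta$ entries. The interval $[0,\delta]$ is a union of at most $768$ intervals $[j,j+A]$ with integer $j$. By monotonicity, one of them gives (P2) with $v^-=v_j$ and $v^+=v_{j+A}$. The $A$ entries raised in between are the active ones, and (P3) is immediate.

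\emph{Dense case: $q\ge c_1\delta$.} Here $b\le3a$ by (C3). Put $v^-=v$, $v^+=v'$, and
\[
 \omega=\lceil1536\,\delta^2/q\rceil,\qquad\kappa=\min\{\kappa_0,\omega\},\qquad g=\lceil\omega/\kappa\rceil,\qquad h=2\lfloor q/(384\kappa g)\rfloor .
\]
We have $\omega\le\kappa g\le2\omega$ and $q/\omega\ge\frac12\min\{c_1,c_1^2/1536\}$. For large $c_1$ this gives $h\ge h_0$ and $q/384\le A\le q/192$. Since $q\le s$ and $g\le1+\omega/\kappa_0$, (P1) holds. Take $Q$ from Lemma~\ref{lem:gap}, $\tau_0=h/2$ and $\tau_1=(h+\sqrt h)/2$. The active entries are $A/2$ unmoved entries equal to $a$ and $A/2$ unmoved entries equal to $b$. Then (P3) holds because $\kappa g(\tau_1-\tau_0)=\frac12\sqrt{\kappa gA}\ge\delta$.

\medskip\noindent\textbf{The datasets.}
A \emph{block} has $2h$ sites $(i,0),(i,1)$ for $1\le i\le h$. It encodes a string $x\in\{0,1\}^h$ by holding $g$ data points at each site $(i,x_i)$. A \emph{group} consists of $r$ blocks, a \emph{copy} consists of $\Gamma$ groups, and there are $R$ copies, where
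\[
 r=\lfloor s/(192A)\rfloor,\qquad\Gamma=64(\kappa-1)+1,\qquad R=\min\{\lfloor k/2\rfloor,\ 1+\lfloor s'/s\rfloor\}.
\]
A copy holds $M=\Gamma rgh\le s/3$ data points, and $(R-1)M\le s'/3$. Also $rA\ge s/384$ and $Rs\ge P/3$. So (P1) gives
\begin{equation}\label{eq:cap}
 R\kappa rh=\frac{RrA}{g}\ge\frac{P}{1152\,g}=\Omega(\mu_F(k,\eps)).
\end{equation}

Remove from $v^-$ the active entries, $M-A$ unmoved entries equal to $t$, and $(R-1)M$ unmoved entries equal to $t'$. These can be chosen disjoint: each request for unmoved entries takes at most a third of its supply in (C1), and at most three requests concern the same value. For each remaining entry, create a \emph{background} site with one data point. Every choice of the strings now gives a dataset of exactly $n$ points.

\medskip\noindent\textbf{The metric.}
We add candidate centers, and join each of them to each site by an edge of the following length.
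\begin{itemize}
\item Each block has a \emph{test center} for every $y\in Q$. It is at distance $a$ from the sites $(i,y_i)$ of the block and at distance $b$ from the sites $(i,1-y_i)$.
\item Each group has an \emph{idle center}, which belongs to no block. A test or idle center is at distance $t$ from all remaining sites of its group, and at distance $\max\{b,t\}$ from the sites of the other groups in its copy.
\item Each copy has a \emph{hub}, at distance $t'$ from all sites of the copy.
\item One \emph{base center} has, to each background site, the distance given by the entry of that site.
\item All other edges have length $\Delta$.
\end{itemize}

We check that no path $o,x',o',x$, with distinct centers $o,o'$ and distinct sites $x',x$, is shorter than the edge $ox$. This is clear if the path uses an edge of the last kind, so assume it stays in one copy. If $o$ is the hub, the first edge already has length $t'$. Otherwise $ox$ has length at most $\max\{b,t\}$. If $o'$ is the hub, the path has length at least $\min\{a,t\}+2t'$, which suffices by (C2). An edge between two groups also suffices. So assume the path stays in one group.
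\begin{itemize}
\item If $o$ and $x$ are not in a common block, then $ox$ has length $t$, and so does some edge of the path.
\item If they are in a common block and the path leaves it, the path has length at least $2t+\min\{a,t\}\ge b$ by (C2).
\item If the path stays in one block, then $|Q|\ge2$. So we are in the dense case, and its length is at least $3a\ge b$.
\end{itemize}
By induction on the number of edges, every edge is a shortest path. Let $V$ be the shortest-path metric truncated at $\Delta$, with points at distance $0$ identified. It has $O(n)$ points, and its nonzero distances lie in $[1,\Delta]$.

\medskip\noindent\textbf{Distinguishing two datasets.}
Let $X$ and $X'$ be built from independent uniform strings. Call a block with strings $x,x'$ \emph{good} if some $y\in Q$ has $\Ham(x,y)\le\tau_0$ and $\Ham(x',y)\ge\tau_1$. A block fails to be good with probability at most $e^{-h/8}$. In the sparse case this probability is $3/4$, and in the dense case the bound follows from Lemma~\ref{lem:gap} and Hoeffding's inequality.

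So a group has no good block with probability at most $\pi:=e^{-rh/8}$. Call a copy good if at least $\kappa$ of its groups have a good block. Since $65e\,\pi^{62}<1$, a copy fails to be good with probability at most
\[
 \binom{\Gamma}{\kappa-1}\pi^{\Gamma-\kappa+1}\le(65e)^{\kappa-1}\pi^{63(\kappa-1)+1}\le\pi^\kappa .
\]
Hence no copy is good with probability at most $e^{-R\kappa rh/8}$.

Suppose some copy is good. In $\kappa$ of its groups, open the test center $y$ of a good block. In its other groups, open the idle center. Also open the hubs of the other copies and the base center. This center set $C$ has at most $\Gamma+R\le k$ centers. The $A$ points in the tested blocks are at distance $a$ or $b$ from $C$. The other points of this copy are at distance $t$, the points of the other copies are at distance $t'$, and the background points keep their entries. By (P3),
\begin{equation}\label{eq:sep}
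 \cost_F(X,C)\le F(v^-)\qquad\text{and}\qquad\cost_F(X',C)\ge F(v^+).
\end{equation}

\medskip\noindent\textbf{Counting.}
Take a $B$-bit $c\eps$-sketch on $V$, where $c$ is so small that $\frac{1+c\eps}{1-c\eps}\le(1+\eps)^{1/768}$. Fix its randomness so that it is correct on at least $2/3$ of our datasets. By Cauchy--Schwarz, with probability at least $\frac49\,2^{-B}$ it is correct on both $X$ and $X'$ and gives them the same encoding. By~\eqref{eq:sep} and (P2), no copy is good in that event. Thus $\frac49\,2^{-B}\le e^{-R\kappa rh/8}$, and~\eqref{eq:cap} gives $B+2=\Omega(\mu_F(k,\eps))$.
\end{proof}

\section{Applications to Robust Objectives}\label{sec:app}

Fix a constant $z\ge1$. A \emph{loss} is a continuous nondecreasing function $\psi$ with $\psi(0)=0$ and $\psi(\lambda x)\le\lambda^z\psi(x)$ for $\lambda\ge1$. Examples are $x^z$ and, for $z=2$, the Huber and Tukey losses. For arbitrary weights $w_1,\dots,w_n\ge0$, consider the objective $F$ defined by
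\begin{equation}\label{eq:int}
 F(v)^z:=\sum_iw_i\,\psi(v_{(i)})=\int_0^\infty\Phi(N_v(x))\,d\psi(x).
\end{equation}
Here $v_{(1)}\ge\dots\ge v_{(n)}$ are the sorted entries, $\Phi(j):=\sum_{i\le j}w_i$, and $N_v(x)$ is the number of entries greater than $x$. The integral extends the formula used for outliers in~\cite{HJLW18,HJLW23}.

\subsection{Evaluating the Modulus}

A \emph{window} is a triple of integers $(i,\delta,j)$ with $i\ge0$, $\delta\ge1$ and $i+\delta\le j\le n$. It is \emph{$\eta$-heavy} if $\Phi(i+\delta)-\Phi(i)>\eta\,\Phi(j)$. Its \emph{value} is $\min\{j,\ kj\min\{i+\delta,j-i\}/\delta^2\}$.

\begin{lemma}\label{lem:win}
(a) If a move of $\delta$ entries has $F(v')>(1+\eps)F(v)$, then its hardness is at most the value of some $(\eps/4)^{z+1}$-heavy window with the same $\delta$.

(b) If $\psi(x)=x^z$, then every $\eps$-heavy window has value at most $\max\{25k,\ 5\mu_F(k,\eps/(2z))\}$.
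\end{lemma}

\begin{proof}
(a) Let $\eta=(\eps/4)^{z+1}$. By~\eqref{eq:obj} we have $b>(1+\eps)a$, so $(b-a)/2\ge\eps b/4$. Let $j_0$ be the number of entries of $v'$ that are at least $(b-a)/2$. Then $\Phi(j_0)\psi(b)\le(4/\eps)^zF(v')^z$.

For $x\in[a,b)$, consider the window with $i=N_v(x)$ and $j=\max\{j_0,i+\delta\}$, and note that $N_{v'}(x)=i+\delta$. If none of these windows were $\eta$-heavy, then~\eqref{eq:int} would give
\[
 F(v')^z-F(v)^z\le\eta\big(\Phi(j_0)\psi(b)+F(v')^z\big)\le\tfrac\eps2F(v')^z,
\]
contradicting $F(v')>(1+\eps)F(v)$.

Take a heavy one, and take any context. By (C2), $t'\ge(b-a)/2$, so $P\le s'\le j$. By (C1), $i\ge q$. If $q>0$, then $a\ge(b-a)/2$ by (C3), so $j_0\ge i+\delta+q$. In all cases $q+\delta\le\min\{i+\delta,j-i\}$, and the claim follows.

(b) If $\delta\ge j/5$, the value is at most $25k$. Otherwise let $v$ have $i$ entries $3$, $j-i$ entries $1$, and all other entries $0$. Raise $\delta$ entries from $1$ to $3$. Since $F(v)^z\le3^z\Phi(j)$, we get $F(v')^z>(1+2\eps/3)F(v)^z$, and hence $F(v')>(1+\eps/(2z))F(v)$.

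Put $s=s'=\max\{i,j-i-\delta\}\ge2j/5$, let $t=t'$ be the corresponding value $3$ or $1$, and put $q=\lfloor\min\{i,j-i-\delta\}/2\rfloor$. This is a context, and $q+\delta\ge\frac12\min\{i+\delta,j-i\}$. So the hardness is at least a fifth of the value.
\end{proof}

\begin{theorem}\label{thm:app}
Let $k+m<n$. The optimal worst-case coreset size for~\eqref{eq:int} is
\begin{enumerate}
\item $\tilde\Theta(k+\min\{m,k/\alpha\})$ if $w_i=\alpha\in(0,1]$ for $i\le m$ and $w_i=1$ for $i>m$, where $1\le m\le n/2$;
\item $\tilde\Theta(k+m+\min\{n,kn\nu/r^2\})$ if $w_i=1$ for $m<i\le m+r$ and $w_i=0$ otherwise, where $1\le r\le n-m$ and $\nu:=\min\{m+r,n-m\}$.
\end{enumerate}
The upper bounds hold for every $\eps$ and for all losses simultaneously. The lower bounds hold for $\psi(x)=x^z$ and a sufficiently small constant $\eps$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Theorem~\ref{thm:main} and Lemma~\ref{lem:win}(a), it suffices to bound the values of $\eta$-heavy windows up to factors $\poly(1/\eta)$.

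Consider the first family of weights, allowing also $\alpha=0$ and any $m\ge0$. If $i+\delta\le m$, heaviness gives $\alpha\delta>\eta\alpha j$, so the value is at most $k/\eta^2$. Otherwise $\delta>\eta\max\{\alpha j,j-m\}$ and $j-i\le j-m+\delta\le2\delta/\eta$. The value is then at most $\min\{j,2kj/(\eta\delta)\}$. In both cases, the value is at most each of
\begin{equation}\label{eq:three}
 \max\Big\{2m,\frac{4k}{\eta^2}\Big\},\qquad\frac{2k}{\alpha\eta^2},\qquad\frac{2km}{\eta\delta}+\frac{2k}{\eta^2}.
\end{equation}
The first two bounds prove item 1.

In item 2, the windows with $j\le m+r$ are covered by the case $\alpha=0$. If $j>m+r$, heaviness gives $\delta>\eta r$, $i<m+r$ and $i+\delta>m$. Then $\min\{i+\delta,j-i\}\le\nu+\delta$. Since $\nu\ge r$, the value is at most $\min\{n,2kn\nu/(\eta r)^2\}$.

\emph{Lower bounds.} On $n$ distinct points a coreset needs more than $k$ points, since otherwise its support is a center set of cost $0$ on the coreset and of positive cost on the data. For the other terms, apply Lemma~\ref{lem:win}(b) and Theorem~\ref{thm:lb} to the following $\frac13$-heavy windows. In item 1, the window $(m,\delta,m+\delta)$ with $\delta=\lceil\alpha m\rceil$ has value at least $\frac12\min\{m,k/\alpha\}$. In item 2, the window $(m,1,m+1)$ has value $m+1$, and the window $(m,r,n)$ has value $\min\{n,kn\nu/r^2\}$.
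\end{proof}

Taking $r=n-m$ in item 2 gives $\tilde\Theta(k+m)$ for clustering with $m$ outliers. Taking $r=1$ gives $\tilde\Theta(n)$ for a single quantile.

\subsection{Tradeoff between Size and Slack in the Number of Outliers}

Let $F_m$ be the objective~\eqref{eq:int} with $w_i=0$ for $i\le m$ and $w_i=1$ for $i>m$. For $\beta\in(0,1]$, let $m^+:=\lfloor(1+\beta)m\rfloor$.

\begin{theorem}\label{thm:slack}
Algorithm~\ref{alg:main} computes a set $S$ of size $\tilde O(k/\beta)$ such that, with probability at least $1-1/n$, for all integers $m\ge0$ and all center sets $C$,
\[
 \cost_{F_{m^+}}(S,C)\le(1+\eps)\cost_{F_m}(X,C)\qquad\text{and}\qquad\cost_{F_{m^+}}(X,C)\le(1+\eps)\cost_{F_m}(S,C).
\]
Conversely, for $z=1$, $\psi(x)=x$ and any single $m$ with $m^++k<n$, these inequalities require size $\Omega(k+\min\{m,k/\beta\})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\eta=(\eps'/4)^{z+1}$ and $\mu=4kHJ^2/(\eta\beta)+2k/\eta^2$. Follow the chain of at most $HJ^2$ moves from Lemma~\ref{lem:stage}, in either direction. We keep a budget $m'$, initially $m$, and track $F_{m'}$.

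At a move with $\delta\le\beta m/(HJ^2)$, increase $m'$ by $\delta$. The changed entries can then be discarded, so the tracked cost does not increase. Throughout, $m'\le m^+\le2m$.

At any other move, the third bound in~\eqref{eq:three}, with $m'$ in place of $m$, is at most $\mu$. The move has hardness greater than $\mu$, so by Lemma~\ref{lem:win}(a) it changes $F_{m'}$ by a factor of at most $1+\eps'$. Both inequalities now follow from~\eqref{eq:total} and $F_{m^+}\le F_{m'}$.

\emph{Lower bound.} The bound $|S|>k$ follows as in Theorem~\ref{thm:app}. For the other term, use a metric in which all nonzero distances are $1$. Let $X$ have $m^++k$ singletons, with all other points at one location $o$. Every center set made of $o$ and $k-1$ singletons leaves $m^++1$ points of $X$ uncovered. By the two inequalities, the weight of $S$ that it leaves uncovered lies in $(m,\ m+3\beta m+2]$.

Suppose $|S|\le m$. Choosing $k-1$ singletons outside $S$ shows that the total weight of $S$ on singletons lies in this interval. Choosing the $k-1$ heaviest singletons shows that they carry weight less than $3\beta m+2$, and that they do not carry all of it. By averaging, they carry weight at least $(k-1)m/|S|$. Hence $|S|\ge\min\{m,\ (k-1)m/(3\beta m+2)\}=\Omega(\min\{m,k/\beta\})$.
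\end{proof}

Together with the bound $\tilde O(k+m)$ for exact coresets, this gives the size $\tilde\Theta(k+\min\{m,k/\beta\})$ stated in the introduction.

\end{document}
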